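\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,boxedminipage}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newenvironment{mybox}
{\par\medskip\noindent\begin{boxedminipage}{\linewidth}}
{\end{boxedminipage}\par\medskip}

\begin{document}

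\title{Estimating operator norms using nets of quantum messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brand\~ao and Harrow used covering nets to maximize a one-way LOCC measurement over separable states in quasipolynomial time. We extend their theorem to measurements in which the classical message is accompanied by a quantum message of dimension $r$. As in their theorem, the protocol must be given explicitly. For local dimensions at most $d$, we find a product state within additive error $\delta$ of the optimum in time
\[
\exp\Big(O\big(\delta^{-2}\log^2 d+\delta^{-4}\sqrt r\,\log r\,\log^{3/2}d\big)\Big),
\]
after polynomial-time preprocessing. For $r=1$ this is their bound. For constant $\delta$ the exponent is $\tilde O(\sqrt r)$, where earlier methods give $\tilde O(\min\{r,\sqrt d\})$. The optimal value can still be estimated in time $\exp(\sqrt r\poly(\log d,1/\delta))$ if we add to the objective an arbitrary PPT measurement and a second explicit protocol running in the opposite direction. The main step replaces the feasibility test of the net algorithm by a quantum channel that turns sampled messages into a nearly optimal state for the receiver.

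We also speed up two of their other additive approximation algorithms. The value of an $l$-party fully one-way LOCC measurement can be estimated with exponent quadratic in $l$ instead of cubic. For each fixed $q>2$, the $2\to q$ norm has a randomized approximation scheme whose degree does not depend on the accuracy.
\end{abstract}

\section{Introduction}

The largest singular value of a matrix is easy to compute, but the norm of a linear map between non-Euclidean spaces usually is not. Brand\~ao and Harrow~\cite{BH15} found a large family of exceptions. If the map is presented as a composition of two contractions through $\ell_1^n$, and the target space has good Rademacher type, then the image of the unit ball has a small covering net. Searching this net approximates the norm to additive error. In quantum terms, the intermediate space $\ell_1^n$ is a classical message. In this paper we allow the message to have a quantum part. Small nets then cease to exist, but we show that the search can be done much faster than any net can be listed. We consider three problems.

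\medskip
\textbf{Optimization over Separable States:} For a Hermitian operator $M$ on $\bbC^{d_1}\ot\bbC^{d_2}$, let
\begin{equation}
h_{\Sep}(M):=\max_{\alpha\in\cD_{d_1},\,\beta\in\cD_{d_2}}\tr[M(\alpha\ot\beta)],
\end{equation}
where $\cD_d$ is the set of $d\times d$ density matrices. Put $d=\max\{d_1,d_2\}$. When $0\le M\le I$ this is the best acceptance probability that two unentangled provers can achieve, and it is equivalent to many other tensor optimization problems~\cite{HM13}. We want it to additive error $\delta$.

Existing algorithms treat two extremes. At one extreme, Alice and Bob implement $M$ without quantum communication. For one-way classical communication (1-LOCC), Brand\~ao, Christandl and Yard~\cite{BCY11} obtained time $\exp(O(\delta^{-2}\log^2d))$ from a hierarchy of semidefinite programs (SDPs). The main theorem of~\cite{BH15} achieves the same time with nets and outputs the states. At constant $\delta$ this exponent is essentially optimal under the exponential time hypothesis~\cite{NZ23}. Two-way LOCC was recently handled by Bakshi and Rozos~\cite{BR26} and by Jeronimo, Wu and Xu~\cite{JWX26b}. The latter keep the same running time and cover every measurement whose two effects have positive partial transpose (PPT).

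At the other extreme $M$ is arbitrary. Barak, Kothari and Steurer~\cite{BKS17} reached time $\exp(\tilde O(\sqrt d))$ under the promise of perfect completeness (see also~\cite{AHR26}). Jeronimo, Wu and Xu~\cite{JWX26a} removed the promise, with time $\exp(\tilde O(\sqrt d/\delta))$. Our subject is the range between the extremes, where some quantum communication is used but less than it takes to send a whole system.

\medskip
\textbf{Output Purity of Quantum Channels:} For a channel $\Lambda$ and $p>1$, the quantity $\|\Lambda\|_{1\to p}=\max_\rho\|\Lambda(\rho)\|_p$ measures how pure an output can be. The nets of~\cite{BH15} approximate it for entanglement-breaking channels, which are those with Kraus operators of rank one. The natural next classes are the partially entanglement-breaking channels~\cite{CK06}, whose Kraus operators have rank at most $r$.

\medskip
\textbf{Computing $2\to q$ Norms:} The norm $\|A\|_{2\to q}=\max_{\|x\|_2=1}\|Ax\|_q$ with $q>2$ governs hypercontractivity and small-set expansion. Barak et al.~\cite{BBH12} gave a quasipolynomial additive approximation for $q=4$. In~\cite{BH15} the time became polynomial for each fixed accuracy, with a degree that grows as $\delta^{-2}$. Anderson, Bakshi and Hopkins~\cite{ABH26} have since given a scheme with a different, incomparable error term.

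\subsection{Summary of Results}

\textbf{One-way quantum communication:} Suppose that Alice sends Bob a classical message of any length together with a quantum system of dimension $r$, and that Bob then measures. Given the protocol, we find a $\delta$-optimal product state in time
\begin{equation}\label{eq:time}
\exp\Big(O\big(\delta^{-2}\log^2 d+\delta^{-4}\sqrt r\,\log r\,\log^{3/2}d\big)\Big),
\end{equation}
apart from polynomial-time preprocessing (Theorem~\ref{thm:main}). The second term vanishes at $r=1$, where we recover the theorem of~\cite{BH15}. At $r=d_1$ the class contains every measurement. As a consequence, for fixed $p>1$ and fixed additive error, $\|\Lambda\|_{1\to p}$ can be estimated in time $\exp(\tilde O(\sqrt r))$ from Kraus operators of rank at most $r$ (Corollary~\ref{cor:channels}).

\medskip
\textbf{Sums of measurements:} Let $M$ be the sum of a PPT measurement and two explicit protocols of the above kind, one in each direction. Then we can estimate the value $h_{\Sep}(M)$ in time $\exp(\sqrt r\poly(\log d,1/\delta))$ (Theorem~\ref{thm:sum}). Up to the polynomial in the exponent, this one statement contains the algorithms for both extremes.

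\medskip
\textbf{Many parties:} For fully one-way LOCC measurements, with classical messages only, we estimate the optimum in time $\exp(O(\delta^{-2}\log^2D))$, where $D$ is the total dimension (Theorem~\ref{thm:multi}). The number of parties does not otherwise enter.

\medskip
\textbf{Matrix $2\to q$ norms:} For fixed real $q>2$ we estimate $\|A\|_{2\to q}^q$ to within $\delta\|A\|_{2\to2}^2\|A\|_{2\to\infty}^{q-2}$. The algorithm is randomized, and its running time is a fixed polynomial times $\exp(\poly(1/\delta))$ (Theorem~\ref{thm:2q}).

\subsection{Comparison with prior work}

Write $r$ for the dimension of the quantum message. Three earlier methods apply to our main problem. The general algorithm of~\cite{JWX26a} has exponent $\tilde O(\sqrt d/\delta)$. The partial transpose of $M$ has norm at most $r$, so after rescaling~\cite{JWX26b} gives exponent $\tilde O(r^2/\delta^2)$. Finally, a routine change to~\cite{BH15} rounds each sampled message to a net of the sphere of $\bbC^r$ and gives $\tilde O(r/\delta^2)$; we count this as known. Pure enumeration, as in~\cite{SW12,BH15}, cannot improve the dependence on $r$. Already for the swap operator on $\bbC^r\ot\bbC^r$, the set to be covered contains $e^{\Omega(r)}$ well-separated points.

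\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & earlier methods & this work\\
\midrule
1-LOCC & $\delta^{-2}\log^2d$ \cite{BCY11,BH15} & $\delta^{-2}\log^2d$\\
quantum message of dimension $r$ & $\tilde O(\min\{r/\delta^2,\sqrt d/\delta\})$ \cite{BH15,JWX26a} & $\tilde O(\sqrt r/\delta^4)$\\
two such protocols plus PPT & $\tilde O(\min\{r^2/\delta^2,\sqrt d/\delta\})$ \cite{JWX26b,JWX26a} & $\tilde O(\sqrt r)\poly(1/\delta)$\\
$l$ parties, fully one-way LOCC & $\delta^{-2}l^3\log^2d$ \cite{LS15,BH15} & $\delta^{-2}l^2\log^2d$\\
$2\to q$ norm, $d\times d$, fixed $q$ & $\delta^{-2}\log d$ \cite{BH15} & $\log d+\poly(1/\delta)$\\
\bottomrule
\end{tabular}
\caption{Logarithms of the running times for estimating the optimal value, up to constant factors. In the first three rows our algorithms need the one-way protocols as input, which the SDP hierarchies do not.}
\end{table}

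For constant $\delta$ and $r=d^c$ with $0<c<1$, our exponent is thus polynomially smaller than all three. We gain nothing at the endpoints. At $r=1$ there is essentially no room to improve, and at $r=d$ our dependence on $\delta$ is worse than that of~\cite{JWX26a}. We do not claim that $\sqrt r$ is optimal.

Both lemmas behind Theorem~\ref{thm:main} build on recent work. Lemma~\ref{lem:response} combines the Fawzi--Renner theorem~\cite{FR15} with minimax. Chen, O'Donnell, Pelecanos and Wright~\cite[Appendix~A]{COPW26} used this combination to select the best of a list of observables, which is the case of a classical output. We need a quantum output, and a guarantee for all permutation-invariant inputs so that an SDP can find the channel. Lemma~\ref{lem:small} adapts the argmax rounding of~\cite{JWX26a} and their use of a symmetry test for many sites, in the spirit of the product test of~\cite{HM13}. We add an explicit local search in order to output states. The new point is the reduction that lets such rounding act on the sampled messages, so that its cost is governed by $r$ instead of $d$.

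\subsection{Notation}

We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, and $\|\cdot\|_p$ for Schatten and $\ell_p$ norms. Inner products are linear in the second argument. The partial transpose of $M$ on Bob's system is $M^\Gamma$, and $\hat M(\alpha):=\tr_A[M(\alpha\ot I)]$. The adjoint $\cR^\dag$ of a channel is unital and completely positive, so $\id\ot\cR^\dag$ does not increase the operator norm. Entropies are in nats. Throughout, $d_1,d_2\ge2$, $1\le r\le d$ and $0<\delta,\eps\le1$, and $\tilde O$ hides factors polylogarithmic in $d$.

Running times count arithmetic operations. We treat eigenvectors, singular value decompositions and SDP solutions as exact. They can be computed to exponentially small error in time polynomial in their size, which is enough for every use below.

\section{Algorithm for one-way quantum communication}\label{sec:main}

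\begin{dfn}\label{dfn:width}
A \emph{one-way decomposition of width $r$} of an operator $M$ on $A\ot B=\bbC^{d_1}\ot\bbC^{d_2}$ is an expression
\begin{equation}\label{eq:decomp}
M=\sum_{i=1}^n(K_i^\dag\ot I)\,Y_i\,(K_i\ot I),
\end{equation}
where the maps $K_i:\bbC^{d_1}\to\bbC^r$ satisfy $\sum_iK_i^\dag K_i\le I$, and each $Y_i$ is a Hermitian operator on $\bbC^r\ot\bbC^{d_2}$ with $\|Y_i\|\le1$.
\end{dfn}

Here Alice applies the instrument $\{K_i\}$ and sends both the outcome $i$ and the resulting state, and Bob measures $Y_i$. The same form describes 1-LOCC assisted by a shared pure state of Schmidt rank $r$. A 1-LOCC measurement $\sum_iX_i\ot Y_i$ has width one, as one sees by splitting each $X_i$ into rank-one terms. Every Hermitian contraction has width $d_1$, with $K_1=I$.

Equation~\eqref{eq:decomp} implies $\|M\|\le1$. By adding at most $d_1$ terms with $Y_i=0$ we may and do assume $\sum_iK_i^\dag K_i=I$. Let $Z=\bbC^n\ot\bbC^r$ be the message space, and define
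\[
\cN(\alpha):=\sum_i\proj i\ot K_i\alpha K_i^\dag,\qquad Y:=\sum_i\proj i\ot Y_i .
\]
Then
\begin{equation}\label{eq:factor}
\tr[M(\alpha\ot\beta)]=\tr[Y(\cN(\alpha)\ot\beta)].
\end{equation}
If $\alpha=xx^\dag$ is pure then the message is a mixture of pure states. With probability $\|K_ix\|^2$ it consists of the index $i$ and the unit vector $K_ix/\|K_ix\|$.

The algorithm of~\cite{BH15} guesses $k=O(\delta^{-2}\log d_2)$ sample messages and then solves an SDP to test whether some state of Alice is consistent with them. That test needs a classical description of the samples, which now include $k$ vectors in $\bbC^r$. We avoid the test. Instead we feed the samples into a fixed channel $\cR$ that outputs a state for Bob. Inconsistent samples do no harm, since the output is a valid state whatever the input. Because $\cR$ is a channel, the search over the $k$ vectors is a bounded optimization over product states of small systems, and this can be done without enumeration.

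\begin{mybox}
\begin{algorithm}[Computing $h_{\Sep}(M)$ from a one-way decomposition of width $r$]\label{alg:main}
\mbox{}
\begin{description}
\item[Input:] $\{K_i\}_{i=1}^n$, $\{Y_i\}_{i=1}^n$ and $\delta$.
\item[Output:] States $\alpha\in\cD_{d_1}$ and $\beta\in\cD_{d_2}$.
\end{description}
\begin{enumerate}
\item Reduce to $n\le2d^4$ using Lemma~\ref{lem:sparse}.
\item Set $k=\lceil32\ln(d_2)/\delta^2\rceil$ and compute the channel $\cR$ of Lemma~\ref{lem:response} for $Y$.
\item For each $\bi\in[n]^k$:
\begin{enumerate}
\item Let $\cR_\bi$ be the channel from $(\bbC^r)^{\ot k}$ to $B$ obtained by fixing the classical inputs of $\cR$ to $\bi$. Put $W_\bi=(\id_A\ot\cR_\bi^\dag)(M)$.
\item Using Lemma~\ref{lem:small}, find unit vectors $x,z_1,\ldots,z_k$ whose tensor product maximizes the expectation of $W_\bi$ to within $\delta/2$.
\item Record $\alpha=xx^\dag$ and $\beta=\cR_\bi(z_1z_1^\dag\ot\cdots\ot z_kz_k^\dag)$.
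\end{enumerate}
\item Output the recorded pair with the largest $\tr[M(\alpha\ot\beta)]$.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:main}
Given a one-way decomposition of $M$ of width $r$ with $n$ terms, Algorithm~\ref{alg:main} runs deterministically in time
\[
\poly(n)\exp\Big(O\big(\delta^{-2}\log^2 d+\delta^{-4}\sqrt r\,\log r\,\log^{3/2}d\big)\Big)
\]
and outputs states $\alpha,\beta$ with
\[
h_{\Sep}(M)\ge\tr[M(\alpha\ot\beta)]\ge h_{\Sep}(M)-\delta .
\]
\end{thm}

The proof rests on two lemmas. The first says that a nearly best response to an unknown message can be prepared from few copies of that message.

\begin{lem}\label{lem:response}
Let $Y$ be a Hermitian operator on $Z\ot B$ with $\|Y\|\le1$, where $Z$ is any finite-dimensional system and $\dim B=d_2$. For each $k\ge1$ there is a channel $\cR$ from $Z_1\cdots Z_k$ to $B$ with the following property. For every state $\omega$ on $Z_0Z_1\cdots Z_kB$ that is invariant under permutations of the $k+1$ copies of $Z$,
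\begin{equation}\label{eq:response}
\tr\big[Y\,(\id_{Z_0}\ot\cR)(\omega_{Z_0\cdots Z_k})\big]\ \ge\ \tr[Y\omega_{Z_0B}]-\sqrt{8\ln(d_2)/k}.
\end{equation}
Such a channel can be computed in time $\poly((\dim Z)^{k+1},k,d_2)$.
\end{lem}

\begin{proof}
We use the theorem of Fawzi and Renner~\cite[Theorem~5.1]{FR15}: for any state $\omega_{XBC}$ there is a channel $\mathcal T$ from $C$ to $BC$ such that $\omega'=(\id_X\ot\mathcal T)(\omega_{XC})$ satisfies $\|\sqrt\omega\sqrt{\omega'}\|_1\ge e^{-I(X:B|C)/2}$. By the Fuchs--van de Graaf inequality, this gives $\|\omega-\omega'\|_1\le2\sqrt{I(X:B|C)}$.

First fix an invariant $\omega$. Invariance and the chain rule give
\[
\sum_{j=0}^kI(Z_0:B\,|\,Z_1\cdots Z_j)=I(Z_0\cdots Z_k:B)\le2\ln d_2 .
\]
So some term, say the $j$th, is at most $2\ln(d_2)/k$. Apply the theorem with $X=Z_0$ and $C=Z_1\cdots Z_j$. Let $\cR$ apply $\mathcal T$ to its first $j$ inputs and keep only $B$. This channel satisfies~\eqref{eq:response} for the given $\omega$.

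The difference of the two traces in~\eqref{eq:response} is affine in $\omega$ and affine in $\cR$, and both range over compact convex sets. By the minimax theorem, one channel works for all invariant $\omega$.

To find it, let $\Delta(\cR)$ be the average of $Y_{Z_0B}-(\id_{Z_0}\ot\cR^\dag)(Y)\ot I_B$ over permutations of the copies of $Z$. The worst loss of $\cR$ is the largest eigenvalue of $\Delta(\cR)$. Since $\Delta$ is affine in the Choi matrix of $\cR$, minimizing this eigenvalue is an SDP of the stated size. (The average over $S_{k+1}$ is a composition of $k$ averages over coset representatives, so it is cheap to compute.)
\end{proof}

The second lemma optimizes over several small systems and one large one. It allows each small vector to be repeated $t$ times. Here we need only $t=1$, and the general case is used in Section~\ref{sec:sum}.

\begin{lem}\label{lem:small}
Let $m=kt$, and let $W$ be a Hermitian operator with $\|W\|\le1$ on $\cH=(\bbC^r)^{\ot m}\ot\bbC^{d_0}$. Put $D=\dim\cH$. For unit vectors $z_1,\ldots,z_k\in\bbC^r$ write $z^{[t]}=z_1^{\ot t}\ot\cdots\ot z_k^{\ot t}$ and
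\[
\phi(z):=\max_{\|x\|=1}\big\langle z^{[t]}\ot x,\;W(z^{[t]}\ot x)\big\rangle .
\]
A tuple $z$ with $\phi(z)\ge\max\phi-\eps$, and a maximizing $x$ for it, can be found deterministically in time
\[
\exp\Big(O\big(\log D+\eps^{-1}m\sqrt{r\log r\log D}\big)\Big).
\]
\end{lem}

We prove Lemma~\ref{lem:small} in Appendix~\ref{app:small}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is a pair of states, which gives the upper bound. For the lower bound let $\alpha^*=x^*x^{*\dag}$ and $\beta^*$ be optimal, and put $\zeta=\cN(\alpha^*)$. Apply Lemma~\ref{lem:response} to $\omega=\zeta^{\ot(k+1)}\ot\beta^*$ and use~\eqref{eq:factor} on both sides:
\[
\tr\big[M\big(\alpha^*\ot\cR(\zeta^{\ot k})\big)\big]\ge h_{\Sep}(M)-\delta/2 .
\]
The state $\zeta^{\ot k}$ is a mixture of states $\proj{\bi}\ot z_1z_1^\dag\ot\cdots\ot z_kz_k^\dag$ with unit vectors $z_s$. By linearity, one of them satisfies
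\[
\tr\big[M\big(\alpha^*\ot\cR_\bi(z_1z_1^\dag\ot\cdots\ot z_kz_k^\dag)\big)\big]\ge h_{\Sep}(M)-\delta/2 .
\]
The left side is the expectation of $W_\bi$ in $x^*\ot z_1\ot\cdots\ot z_k$, and $\|W_\bi\|\le\|M\|\le1$. For this $\bi$, Step~3 therefore records a pair of value at least $h_{\Sep}(M)-\delta$.

After Step~1 we have $nr\le2d^5$. Hence Step~2 takes time $\exp(O(\delta^{-2}\log^2d))$, and the same bound holds for the number of tuples $\bi$. If $r=1$, Step~3(b) is an eigenvector computation on $A$. If $r\ge2$, we call Lemma~\ref{lem:small} with $m=k=O(\delta^{-2}\log d)$ and $\log D=k\log r+\log d_1=O(\delta^{-2}\log d\log r)$. Each call takes time $\exp(O(\delta^{-4}\sqrt r\log r\log^{3/2}d))$.
\end{proof}

\subsection{Sparsification}

The number of terms is reduced in~\cite{BH15} by random sampling. For our purposes Carath\'eodory's theorem is enough, and it introduces no error.

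\begin{lem}\label{lem:sparse}
In time $\poly(n,d)$, a one-way decomposition of $M$ can be replaced by one with the same width, the same $\sum_iK_i^\dag K_i$, and at most $2d^4$ terms.
\end{lem}

\begin{proof}
The pairs $v_i=\big(K_i^\dag K_i,\ (K_i^\dag\ot I)Y_i(K_i\ot I)\big)$ lie in a real vector space of dimension $d_1^2+d_1^2d_2^2\le2d^4$. Start with weights $c_i=1$. While more than $2d^4$ weights are positive, find a linear dependence among the corresponding $v_i$ and move the weights along it until one reaches zero. This preserves $\sum_ic_iv_i$ and keeps all weights nonnegative. At the end replace $K_i$ by $\sqrt{c_i}K_i$.
\end{proof}

\subsection{Consequences of Theorem~\ref{thm:main}}

\subsubsection{Measurements preceded by noise}

Intermediate widths arise from noise on one side.

\begin{cor}
Fix $\delta$ and $\gamma\in(0,1)$. Let $d_1=d_2=d=2^N$, and let $M'$ be any given measurement operator. Let $M$ be the measurement that completely dephases each of Alice's qubits independently with probability $\gamma$ and then applies $M'$. A $\delta$-optimal product state for $M$ can be found in time $\exp(d^{(1-\gamma)/2+o(1)})$.
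\end{cor}

\begin{proof}
Alice can choose the set of dephased qubits, measure them, and send the set and the outcomes classically. Only the other qubits are sent as a quantum message. By Hoeffding's inequality, their number exceeds $(1-\gamma)N+\sqrt{N\ln(4/\delta)}$ with probability at most $\delta/4$. Dropping those terms changes $M$ by at most $\delta/4$ in norm and leaves a decomposition of width $d^{1-\gamma+o(1)}$ with at most $3^N$ terms. Apply Theorem~\ref{thm:main} with error $\delta/2$.
\end{proof}

\subsubsection{Maximum output norm of partially entanglement-breaking channels}

\begin{cor}\label{cor:channels}
Fix $\delta$ and $1<p\le\infty$. Given $n$ Kraus operators of rank at most $r$ for a channel $\Lambda:\cD_{d_1}\to\cD_{d_2}$, one can estimate $\|\Lambda\|_{1\to p}$ to additive error $\delta$ in time $\poly(n)\exp\big(O(\log^2d+\sqrt r\log r\log^{3/2}d)\big)$.
\end{cor}

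\begin{proof}
We may assume $r\le d_2$. Write the Kraus operators as $V_iK_i$, with isometries $V_i:\bbC^r\to\bbC^{d_2}$. Let $F$ be the swap on $\bbC^{d_2}\ot\bbC^{d_2}$ and put $S_i=(V_i^\dag\ot I)F(V_i\ot I)$. Then $\|S_i\|\le1$ and $\sum_i\tr[S_i(K_i\rho K_i^\dag\ot\beta)]=\tr[\Lambda(\rho)\beta]$.

Let $p'$ be the conjugate exponent, $L=\lceil3/\delta\rceil$ and $m=\min\{d_2,\lceil L^{p'}\rceil\}$. For $s\in\{0,\ldots,m\}^L$ put $w_j=|\{u:s_u\ge j\}|/L$, and call $s$ admissible if $\|w\|_{p'}\le1$. If $\sigma$ is a state with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then
\[
\|\sigma\|_p-2\delta/3\ \le\ \max_{s\text{ admissible}}\ \sum_jw_j\lambda_j\ \le\ \|\sigma\|_p .
\]
The upper bound is H\"older's inequality. For the lower bound, the eigenvalues after the $m$th have $\ell_p$ norm at most $1/L$. The first $m$ have a nonincreasing norming vector, and rounding its entries down to multiples of $1/L$ loses at most $1/L$.

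For admissible $s$, give Bob the space $\bigotimes_u\wedge^{s_u}\bbC^{d_2}$, which lies in at most $Lm$ copies of $\bbC^{d_2}$. On this space the sum of $\sigma$ over all copies has largest eigenvalue $\sum_u(\lambda_1+\cdots+\lambda_{s_u})=L\sum_jw_j\lambda_j$. Let $Y_i$ be $1/(Lm)$ times the sum of $S_i$ over the copies, compressed to Bob's space. Then~\eqref{eq:decomp} defines an operator $M$ of width $r$ with $m\,h_{\Sep}(M)=\max_\rho\sum_jw_j\lambda_j(\Lambda(\rho))$. Apply Theorem~\ref{thm:main} with error $\delta/(3m)$ to each of the constantly many $s$. (If Bob's space is one-dimensional, just compute an eigenvalue.)
\end{proof}

For $r=1$ and finite $p$, the polynomial-time algorithm of~\cite{BH15} remains the faster one.

\subsection{Multipartite}

In this subsection all messages are classical. A fully one-way LOCC measurement~\cite{LS15} on $A_1\cdots A_l$ has the form
\[
M=\sum_{i_1,\ldots,i_l}c_{i_1\ldots i_l}\;X^{(1)}_{i_1}\ot X^{(2)}_{i_2|i_1}\ot\cdots\ot X^{(l)}_{i_l|i_{<l}} ,
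\]
where $0\le c_{i_1\ldots i_l}\le1$ and $\{X^{(j)}_{i_j|i_{<j}}\}_{i_j}$ is a POVM for every $j$ and every history $i_{<j}$. Let $h_{\Sep}(M)$ be its maximum over $l$-fold product states, and let $D=\prod_j\dim A_j$. For local dimension $d$, the running time stated in~\cite{BH15} is $\exp(O(\delta^{-2}l^3\log^2d))$. A factor $l$ can be saved by conditioning on whole transcripts instead of treating the parties one at a time. We use the chain-rule argument of~\cite{BH13,LS15}, which gives quadratic dependence when all parties hold the same state, and apply it to an extension that is symmetric for each party separately.

\begin{thm}\label{thm:multi}
If $M$ is fully one-way LOCC, then $h_{\Sep}(M)$ can be estimated from $M$ to additive error $\delta$ in time $\exp(O(\delta^{-2}\log^2D))$. Given a protocol with $n$ transcripts, a $\delta$-optimal product state can be found in time $(nD)^{O(\delta^{-2}\log D)}$.
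\end{thm}

\begin{proof}
Let $k=\lceil\ln(D)/(2\delta^2)\rceil$ and take copies $A_j^0,\ldots,A_j^k$ of each system. Call $A_1^t\cdots A_l^t$ row $t$. Maximize the expectation of $M$ on row $0$ over states $\omega$ that are invariant under permuting the copies of any one party. This SDP has size $D^{O(k)}$, and its value $v$ is at least $h_{\Sep}(M)$.

Let $T^t$ be the transcript obtained by running the protocol on row $t$ of an optimal $\omega$, and let $E_t=(T^1,\ldots,T^t)$. Since $E_k$ is classical,
\[
\sum_{t=0}^{k-1}\sum_jI(A_j^0:T^{t+1}|E_t)=\sum_jI(A_j^0:E_k)\le\ln D .
\]
Fix $t$ for which the inner sum is at most $\ln(D)/k$. Exchanging rows $0$ and $t+1$ for the parties before $j$ shows that
\[
I(A_j^0:T^0_{<j}|E_t)=I(A_j^0:T^{t+1}_{<j}|E_t)\le I(A_j^0:T^{t+1}|E_t).
\]
Given $E_t=e$, let $P_e$ be the law of $T^0$ and $\alpha_{j|e}$ the state of $A_j^0$. Let $Q_e$ be the law of the transcript on $\bigotimes_j\alpha_{j|e}$. Given a history $i_{<j}$, both laws generate $i_j$ by the same POVM. Under $P_e$ it acts on the state of $A_j^0$ conditioned on $(e,i_{<j})$, and under $Q_e$ it acts on $\alpha_{j|e}$. The chain rule and data processing for relative entropy give
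\[
\E_e\,\mathrm{KL}(P_e\|Q_e)\le\sum_jI(A_j^0:T^0_{<j}|E_t)\le\ln(D)/k .
\]
By Pinsker's inequality and concavity, the average total variation distance between $P_e$ and $Q_e$ is at most $\delta$. So some $\bigotimes_j\alpha_{j|e}$ has value at least $v-\delta$. We can find it by trying all $t$ and $e$.
\end{proof}

\subsection{The role of the decomposition}

Algorithm~\ref{alg:main} uses the Kraus operators to split a message into \emph{pure} states of dimension $r$. We do not know how to achieve~\eqref{eq:time} from the matrix $M$ alone. We also do not know how to treat a general interactive protocol that mixes quantum messages with further rounds. The next section combines quantum messages with interaction in a more limited way, by adding the corresponding operators.

\section{Generalized algorithm for sums of measurements}\label{sec:sum}

We now consider
\begin{equation}\label{eq:sum}
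M=M_0+M_1+M_2 .
\end{equation}
Here $M_0$ is Hermitian with $\|M_0\|,\|M_0^\Gamma\|\le1$. This includes every PPT measurement, and hence LOCC with any number of rounds. The operator $M_1$ has a given one-way decomposition of width $r$. So does $M_2$, with the roles of Alice and Bob exchanged. A verifier who chooses at random among tests of these three kinds has this form.

Bob's best response is no longer determined by Alice's messages, so Algorithm~\ref{alg:main} does not apply. We return to the consistency test of~\cite{BH15}, and use Lemma~\ref{lem:response} to turn it into a bounded observable on copies of the samples. The idea of removing a quantifier with copies of a quantum state goes back to Aaronson~\cite{Aar06}. For $M_0$ we rely on the following result, which is used nowhere else in the paper.

\begin{thm}[{\cite[Theorem~1.3, case $k=1$]{JWX26b}}]\label{thm:ppt}
There is a constant $c$ such that the following holds. For every state $\rho$ on $AB_1\cdots B_N$ invariant under permutations of the $B$ systems, there is a separable state $\sigma$ such that the outcome distributions of any PPT measurement on $\rho_{AB_1}$ and on $\sigma$ are within $\ell_1$ distance $c\sqrt{\ln(\dim A)/N}$.
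\end{thm}

Let $X$ be Hermitian with $\|X\|,\|X^\Gamma\|\le1$. Then $(I\pm X)/2$ is a PPT measurement. Applying the theorem to a symmetrized top eigenvector gives
\begin{equation}\label{eq:ppt}
h_{\Sep}(X)\ \le\ \lambda_{\max}\Big(\frac1N\sum_{v=1}^NX_{AB_v}\Big)\ \le\ h_{\Sep}(X)+c\sqrt{\ln(\dim A)/N}.
\end{equation}
For the rest of this section set
\[
\eps=\delta/5,\qquad k=\lfloor32\ln(2d)/\eps^2\rfloor+1,\qquad t=k+1,\qquad N=\lceil49c^2\,t\ln(d)/\eps^2\rceil ,
\]
and let $Q=(\bbC^r)^{\ot k}$, $\tilde A=A^{\ot t}$ and $\tilde B=B^{\ot t}$.

\begin{mybox}
\begin{algorithm}[Estimating $h_{\Sep}(M_0+M_1+M_2)$]\label{alg:sum}
\mbox{}
\begin{description}
\item[Input:] $M_0$, the decompositions of $M_1$ and $M_2$, and $\delta$.
\item[Output:] An estimate of $h_{\Sep}(M)$.
\end{description}
\begin{enumerate}
\item Apply Lemma~\ref{lem:sparse} to both decompositions.
\item For each pair $\bi,\bi'$ of $k$-tuples of indices:
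\begin{enumerate}
\item Compute the operators $L,G$ of Lemma~\ref{lem:local} for $M_1$ and $\bi$. Compute the analogous $L',G'$ for $M_2$ and $\bi'$, using separate registers $Q'$.
\item On $Q^{\ot t}\ot Q'^{\ot t}\ot\tilde A\ot\tilde B$ form $X=\bar M_0+\bar L-G+\bar L'-G'$. Bars denote averages over the copies of $A$ and $B$, and $L,L'$ act on the first copies of $Q,Q'$.
\item Let $W$ be the average of $X$ over $N$ copies of $\tilde B$. Apply Lemma~\ref{lem:small} to $W/7$, with $2k$ vectors each repeated $t$ times, large system $\tilde A\ot\tilde B^{\ot N}$, and error $\eps/7$. Record $7$ times the value found.
\end{enumerate}
\item Output the largest recorded number.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:sum}
Let $M$ be given as in~\eqref{eq:sum}, with decompositions of width $r$ and at most $n$ terms. Algorithm~\ref{alg:sum} runs deterministically in time $\poly(n)\exp(\sqrt r\poly(\log d,1/\delta))$ and outputs a number within $\delta$ of $h_{\Sep}(M)$.
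\end{thm}

\subsection{Proof of Theorem~\ref{thm:sum}}

The following lemma replaces the interaction $M_1$ by one term on Bob's side and one on Alice's, both controlled by the samples. If $z=z_1\ot\cdots\ot z_k\in Q$ is a product of unit vectors, a subscript $z$ on an operator means that each of its $Q$ registers is contracted with $zz^\dag$. For a state $\xi$ on $\tilde A$ or $\tilde B$, let $\bar\xi$ be the average of its $t$ single-copy marginals.

\begin{lem}\label{lem:local}
For each $\bi\in[n]^k$ one can compute, in time $\exp(\poly(\log d,1/\delta))$, Hermitian operators $L$ on $Q\ot B$ and $G$ on $Q^{\ot t}\ot\tilde A$ with $\|L\|\le1$ and $\|G\|\le2$, such that:
\begin{enumerate}
\item[(a)] For all $\bi$ and $z$, and all states $\xi$ on $\tilde A$ and $\beta$ on $B$,
\[
\tr[L_z\beta]-\tr[G_z\xi]\le\tr[M_1(\bar\xi\ot\beta)]+\eps .
\]
\item[(b)] For every pure state $\alpha$ there are $\bi$ and $z$ such that, for all $\beta$,
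\[
\tr[L_z\beta]-\tr[G_z\alpha^{\ot t}]\ge\tr[M_1(\alpha\ot\beta)]-2\eps .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $L=\frac1k\sum_sY_{i_s}$, where $Y_{i_s}$ acts on the $s$th factor of $Q$ and on $B$. Apply Lemma~\ref{lem:response} with $Z=Q\ot A$ and the operator $(L-M_1)/2$ to obtain a channel $\cR$. Let $G$ be the average of $(\id\ot\cR^\dag)(L-M_1)$ over permutations of the $t$ copies of $Z$.

For (a), symmetrize $(zz^\dag)^{\ot t}\ot\xi$ and tensor it with $\beta$. Using this state as $\omega$ in~\eqref{eq:response} gives
\[
\tr[G_z\xi]\ge\tr[L_z\beta]-\tr[M_1(\bar\xi\ot\beta)]-2\sqrt{8\ln(d)/k},
\]
and $2\sqrt{8\ln(d)/k}\le\eps$.

For (b), draw $k$ independent messages $(i_s,z_s)$ from $\alpha$. Then $L_z$ is an average of $k$ independent Hermitian contractions, each with mean $\hat M_1(\alpha)$. The matrix Hoeffding inequality~\cite[Theorem~1.3]{Tro12} says that an average of $k$ independent centered Hermitian matrices of dimension at most $d$ and norm at most $2$ has norm at least $\eps$ with probability at most $2d\,e^{-k\eps^2/32}$. This is less than $1$, so some outcome has $\|L_z-\hat M_1(\alpha)\|\le\eps$. For that outcome $\tr[L_z\beta]\ge\tr[M_1(\alpha\ot\beta)]-\eps$. Moreover, with $\beta'=\cR((zz^\dag\ot\alpha)^{\ot k})$,
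\[
\tr[G_z\alpha^{\ot t}]=\tr[(L_z-\hat M_1(\alpha))\beta']\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Contracting $X$ with product vectors $z\in Q$ and $z'\in Q'$ gives an operator $X_{z,z'}$ on $\tilde A\ot\tilde B$. On a product state its expectation is
\[
\tr[X_{z,z'}(\xi\ot\chi)]=\tr[M_0(\bar\xi\ot\bar\chi)]+\big(\tr[L_z\bar\chi]-\tr[G_z\xi]\big)+\big(\tr[L'_{z'}\bar\xi]-\tr[G'_{z'}\chi]\big).
\]
By Lemma~\ref{lem:local}(a) and its counterpart for $M_2$, this is at most $\tr[M(\bar\xi\ot\bar\chi)]+2\eps$. By part (b), applied to optimal pure states $\alpha,\beta$ with $\xi=\alpha^{\ot t}$ and $\chi=\beta^{\ot t}$, it can be made at least $h_{\Sep}(M)-4\eps$. Hence
\[
h_{\Sep}(M)-4\eps\ \le\max_{\bi,\bi',z,z'}h_{\Sep}(X_{z,z'})\le\ h_{\Sep}(M)+2\eps .
\]
We have $\|X\|\le7$, so $\|W\|\le7$ and $\|X_{z,z'}\|\le7$. Every term of $X_{z,z'}$ except $\bar M_0$ acts on one side only, so $\|X_{z,z'}^\Gamma\|\le7$ as well. By~\eqref{eq:ppt} and the choice of $N$,
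\[
0\le\lambda_{\max}(W_{z,z'})-h_{\Sep}(X_{z,z'})\le\eps .
\]
Step~2(c) maximizes $\lambda_{\max}(W_{z,z'})$ over $z,z'$ with loss at most $\eps$. The output therefore lies between $h_{\Sep}(M)-5\eps$ and $h_{\Sep}(M)+3\eps$.

After Step~1 there are $d^{O(k)}$ pairs $\bi,\bi'$. In each call to Lemma~\ref{lem:small}, both $m=2kt$ and $\log D=O((kt+Nt)\log d)$ are polynomial in $\log d$ and $1/\delta$. This gives the running time.
\end{proof}

\section{Algorithm for hypercontractive norms}\label{sec:2q}

For even $q\ge4$ and a $d\times d$ matrix $A$, Brand\~ao and Harrow estimate $\|A\|_{2\to q}^q$ to within $\delta\|A\|_{2\to2}^2\|A\|_{2\to\infty}^{q-2}$ in time $d^{O_q(\delta^{-2})}$. Their net ranges over all tuples of rows of a certain length. We show that it is enough to enumerate the first row. The rest can be sampled from the rows that overlap those already chosen.

Fix a real $q>2$, let $a_1^\dag,\ldots,a_n^\dag$ be the rows of $A\in\bbC^{n\times d}$, and set
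\[
\kappa=\min\{1,q-2\},\quad C=q2^{q-1},\quad\nu=\delta^{2/(q-2)},\quad\theta=\Big(\frac{\nu\delta}{8C}\Big)^{1/\kappa},\quad m=\lceil\theta^{-2}\rceil .
\]

\begin{mybox}
\begin{algorithm}[Computing $\|A\|_{2\to q}$]\label{alg:2q}
\mbox{}
\begin{description}
\item[Input:] A nonzero matrix $A$ and $\delta$.
\item[Output:] A unit vector $y$.
\end{description}
\begin{enumerate}
\item For each nonzero row $a$, repeat $2m^{2m}$ times:
\begin{enumerate}
\item Start with $V=\bbC a$, and write $P_V$ for the orthogonal projector onto $V$. For $m-1$ steps, sample $i$ with probability proportional to $\|P_Va_i\|^2$ and replace $V$ by $V+\bbC a_i$.
\item Evaluate $\|Ay\|_q$ on a $\delta/(2q)$-net of the unit sphere of $V$.
\end{enumerate}
\item Output the best vector seen.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:2q}
For fixed $q>2$, Algorithm~\ref{alg:2q} runs in time $\poly(n,d)\exp((2/\delta)^{O_q(1)})$, where the polynomial does not depend on $\delta$. With probability at least $2/3$ its output satisfies
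\[
\|A\|_{2\to q}^q\ \ge\ \|Ay\|_q^q\ \ge\ \|A\|_{2\to q}^q-\delta\|A\|_{2\to2}^2\|A\|_{2\to\infty}^{q-2}.
\]
\end{thm}

\begin{proof}
Each net has $\exp(O_q(m\log m))$ points, which gives the running time. Scale so that $\|A\|_{2\to2}=1$. Put $\mu=\|A\|_{2\to\infty}=\max_i\|a_i\|$ and $f(y)=\mu^{2-q}\|Ay\|_q^q$. On the unit ball, the derivative of $f$ at $y$ in direction $h$ is at most $q\|Ay\|\|Ah\|$ in modulus, so $f$ is $q$-Lipschitz there. Let the unit vector $x$ attain the maximum $f^*$ of $f$. We may assume $f^*>\delta$. It suffices to show that some sampled $V$ contains a unit vector with $f\ge f^*-\delta/2$.

Since $\sum_i|\langle a_i,x\rangle|^2\le1$ and $f(x)>\delta$, some row satisfies $|\langle a,x\rangle|\ge\mu\delta^{1/(q-2)}$. Consider a trial that starts from this row. At any stage put $v=P_Vx$ and $u=x-v$, so that $\|v\|^2\ge\nu$. Let $s_i=|\langle a_i,v\rangle|$ and $t_i=|\langle a_i,u\rangle|$. These numbers are at most $\mu$, and both sequences have $\ell_2$ norm at most $1$. Let $U=\{i:t_i\ge\theta\mu\}$, and call $V$ \emph{good} if $\sum_{i\in U}s_i^2\le\theta^2$.

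Suppose that $V$ is good. For $s,t\ge0$ we have $(s+t)^q\le s^q+t^q+C(s^{q-1}t+st^{q-1})$. For $i\in U$, each of the two cross terms is at most $\mu^{q-2}s_it_i$, and $\sum_{i\in U}s_it_i\le\theta$. For $i\notin U$,
\[
s_i^{q-1}t_i\le\theta^\kappa\mu^{q-2}s_i^{1+\kappa}t_i^{1-\kappa},\qquad s_it_i^{q-1}\le\theta^\kappa\mu^{q-2}s_it_i .
\]
Summing and using H\"older's inequality gives $f^*\le f(v)+f(u)+4C\theta^\kappa$. Since $f(u)\le f^*\|u\|^2=f^*(1-\|v\|^2)$, we obtain
\[
f(v/\|v\|)\ge f(v)/\|v\|^2\ge f^*-4C\theta^\kappa/\nu=f^*-\delta/2 .
\]
The vector $v$ stays in $V$ for the rest of the trial, so the trial succeeds.

Suppose that $V$ is not good. We have $\|P_Va_i\|\ge s_i$ and $\sum_i\|P_Va_i\|^2\le\dim V\le m$. So the next index lies in $U$ with probability at least $\theta^2/m\ge m^{-2}$. Adding a row from $U$ increases $\|P_Vx\|^2$ by at least $t_i^2/\|a_i\|^2\ge\theta^2$.

With probability at least $m^{-2m}$, every index drawn before the first good subspace lies in the current $U$. In that event one of the $m$ subspaces of the trial is good. Otherwise the last would also have nonempty $U$, and one more step would give $\|P_Vx\|^2\ge\nu+m\theta^2>1$. Hence all $2m^{2m}$ trials fail with probability at most $e^{-2}<1/3$.
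\end{proof}

\appendix
\section{Optimizing over small systems}\label{app:small}

Here we prove Lemma~\ref{lem:small}. Following~\cite{JWX26a}, we lift a two-body objective to a symmetric subspace, take a top eigenvector, and look for a product vector that overlaps it well. The eigenvalue equation bounds the loss by a nuclear norm, and the square root of $r$ comes from comparing that norm with the Euclidean one.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
For $r=1$ the problem is an eigenvector computation, so assume $r\ge2$. Set
\[
J=\frac{12}{\eps},\quad R=\frac{162\,mr}{\eps^2},\quad\tau=\frac{\eps}{24(1+2Jm)},\quad
a=\left\lceil\sqrt{\frac{R\ln D}{k\ln r}}\right\rceil,\quad b=\left\lceil\sqrt{\frac{Rk\ln r}{\ln D}}\right\rceil .
\]
Then $ab\ge R$, and $S:=r^{ka}D^b$ satisfies
\begin{equation}\label{eq:size}
\ln S\le2\sqrt{Rk\ln r\ln D}+2\ln D=O\big(\log D+\eps^{-1}m\sqrt{r\log r\log D}\big).
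\end{equation}

\medskip\noindent\textbf{A two-body objective.}
For $j\in[m]$ let $s(j)\in[k]$ be the index of the vector in the $j$th factor of $z^{[t]}$. On $\bbC^r\ot\cH$, let $\Pi_j$ project onto the antisymmetric subspace of the extra $\bbC^r$ and the $j$th factor of $\cH$. For unit vectors $z_1,\ldots,z_k$ and a unit vector $w\in\cH$, define
\[
\eta_j=\|\Pi_j(z_{s(j)}\ot w)\|^2=\tfrac12\big\langle w,(I-z_{s(j)}z_{s(j)}^\dag)_j\,w\big\rangle,\qquad
\eta=\sum_j\eta_j,\qquad E=\langle w,Ww\rangle-J\eta .
\]
Commuting projectors satisfy $I-\prod_jP_j\le\sum_j(I-P_j)$. So $w$ has squared overlap at least $1-2\eta$ with some unit vector $z^{[t]}\ot x$, and the two pure states differ by at most $2\sqrt{2\eta}$ in trace norm. Therefore
\begin{equation}\label{eq:penalty}
E\le\phi(z)+2\sqrt{2\eta}-J\eta\le\phi(z)+\frac4J-\frac{J\eta}2 .
\end{equation}

\medskip\noindent\textbf{The eigenvalue equation.}
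Let $v(z,w)=z_1^{\ot a}\ot\cdots\ot z_k^{\ot a}\ot w^{\ot b}$. It lies in $\mathcal V=(\Sym^a\bbC^r)^{\ot k}\ot\Sym^b\cH$, a subspace of a tensor product of dimension $S$. Let $H=\bar W-J\sum_j\bar\Pi_j$. Here $\bar W$ is the average of $W$ over the $b$ copies of $\cH$, and $\bar\Pi_j$ is the average of $\Pi_j$ over the $ab$ choices of a copy of $\bbC^r$ in block $s(j)$ and a copy of $\cH$. Then $H$ preserves $\mathcal V$ and has expectation $E$ in $v(z,w)$. Taking $w=z^{[t]}\ot x$ shows that its largest eigenvalue $\lambda$ on $\mathcal V$ satisfies $\lambda\ge\max\phi$.

Compute a corresponding unit eigenvector $\Psi\in\mathcal V$, and let $P(z,w)=\langle\Psi,v(z,w)\rangle$. This is a holomorphic polynomial, and $|P|\le1$ on unit vectors.

Fix unit vectors $z,w$ and let $z^\perp=\bigoplus_sz_s^\perp$. Decompose orthogonally
\[
Ww=\langle w,Ww\rangle w+g,\qquad
\Pi_j(z_{s(j)}\ot w)=\eta_j\,z_{s(j)}\ot w+f_j\ot w+z_{s(j)}\ot g_j+C_j ,
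\]
with $f_j\in z_{s(j)}^\perp$, $g,g_j\in w^\perp$ and $C_j\in z_{s(j)}^\perp\ot w^\perp$. All of these have norm at most $1$, and $\|C_j\|^2\le\eta_j$. Put
\[
\xi=-J\sum_jf_j\in z^\perp,\qquad\chi=g-J\sum_jg_j\in w^\perp,\qquad C=\sum_jC_j\in z^\perp\ot w^\perp .
\]
Then $\|\xi\|+\|\chi\|\le1+2Jm$. Each summand of $z^\perp$ receives $t$ of the $C_j$, so $\|C\|^2\le t\eta$. The Schmidt decomposition $C=\sum_uc_u\,\xi_u\ot\chi_u$, with unit vectors $\xi_u,\chi_u$, has at most $kr$ terms. Hence
\begin{equation}\label{eq:nuclear}
\sum_uc_u\le\sqrt{kr\cdot t\eta}=\sqrt{mr\eta}.
\end{equation}
Because $\Psi$ is symmetric within each block, replacing one factor $z_s$ of $v(z,w)$ by another vector gives $1/a$ times the derivative of $P$ in that direction. Replacing one factor $w$ gives $1/b$ times a derivative in the same way. Expanding $\lambda P=\langle\Psi,Hv(z,w)\rangle$ thus gives
\begin{equation}\label{eq:eigen}
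(\lambda-E)P=\frac1a\partial_\xi P+\frac1b\partial_\chi P-\frac J{ab}\sum_uc_u\,\partial_{\xi_u}\partial_{\chi_u}P .
\end{equation}

\medskip\noindent\textbf{Local search.}
Let $\Omega$ be the set of roots of unity of order dividing $ka+b+2$. The squared moduli of the coefficients of $P$ sum to at least $\|\Psi\|^2=1$. Draw every coordinate of every $z_s$ uniformly from $\Omega/\sqrt r$, and every coordinate of $w$ from $\Omega/\sqrt D$. Distinct monomials of $P$ are then orthogonal, so $\E|P|^2\ge1/S$. Conditional expectations can be computed by the same orthogonality. Fixing the coordinates one at a time therefore gives unit vectors with $|P|^2\ge1/S$, and we start from these.

At the current point consider the pairs of directions $(\xi',\chi')=(\xi_u,\chi_u)$ for all $u$, together with the pair $(\tau\xi/\|\xi\|,\tau\chi/\|\chi\|)$, reading $0/0$ as $0$. For each pair and all $\omega,\omega'\in\Omega$, form the candidate
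\begin{equation}\label{eq:move}
\big(z+\omega\xi'/\sqrt a,\ \ w+\omega'\chi'/\sqrt b\big)
\end{equation}
and normalize each of its $k+1$ vectors. If some candidate increases $|P|$ by a factor greater than $e^{\tau^2}$, move to it. Otherwise stop and output $z$, together with a top eigenvector $x$ of $W$ contracted with $z^{[t]}$. Since $|P|\le1$, there are at most $\tau^{-2}\ln S$ moves. The total time is $\poly(S,m,1/\eps)$, which is within the claimed bound by~\eqref{eq:size}.

\medskip\noindent\textbf{The final point.}
Normalizing~\eqref{eq:move} divides $P$ by
\[
\prod_s\big(1+\|\xi'_s\|^2/a\big)^{a/2}\,\big(1+\|\chi'\|^2/b\big)^{b/2}\le e^{(\|\xi'\|^2+\|\chi'\|^2)/2}.
\]
At the final point let $p(\omega,\omega')=\sum p_{ij}\omega^i\omega'^j$ be the value of $P$ at the unnormalized candidate~\eqref{eq:move}, divided by $P(z,w)$. Then $p_{00}=1$, and $p$ has degree at most $|\Omega|-2$ in each variable.

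For the pair $(\xi_u,\chi_u)$, the stopping rule gives $|p|\le e^{1+\tau^2}\le3$ on $\Omega^2$. Averaging against $\bar\omega\bar\omega'$ gives $|p_{11}|\le3$, that is,
\[
|\partial_{\xi_u}\partial_{\chi_u}P|\le3\sqrt{ab}\,|P| .
\]
For the last pair, the stopping rule gives $\re p\le e^{2\tau^2}\le1+4\tau^2$ on $\Omega^2$. Choose $\vartheta$ of modulus one with $\vartheta p_{10}=|p_{10}|$. The weight $1+\re(\vartheta\bar\omega)$ is nonnegative and has mean one, and the weighted average of $\re p$ is $1+|p_{10}|/2$. (This is the classical argument for Carath\'eodory's coefficient bound.) So $|p_{10}|\le8\tau^2$, and likewise $|p_{01}|\le8\tau^2$. Equivalently,
\[
|\partial_\xi P|\le8\tau\sqrt a\,\|\xi\|\,|P|,\qquad|\partial_\chi P|\le8\tau\sqrt b\,\|\chi\|\,|P| .
\]
Insert these bounds and~\eqref{eq:nuclear} into~\eqref{eq:eigen}, and divide by $|P|\ge S^{-1/2}$:
\[
\lambda-E\le8\tau(1+2Jm)+3J\sqrt{\frac{mr\eta}{ab}}\le8\tau(1+2Jm)+\frac{J\eta}2+\frac{9Jmr}{2ab}.
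\]
Adding~\eqref{eq:penalty} cancels the terms in $\eta$ and leaves
\[
\max\phi\le\lambda\le\phi(z)+\frac4J+8\tau(1+2Jm)+\frac{9Jmr}{2ab}\le\phi(z)+\eps .\qedhere
\]
\end{proof}

\end{document}
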